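# Limits of Dependency Knowledge Graph Inference under Unknown Discourse Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. (2023) test the edges of a clinical knowledge graph, defined as nonzero inner products of code embeddings, in a topic model whose latent discourse is an autoregression with one known coefficient. We determine how much of their accuracy survives when the discourse has the same marginal law but is an unknown Gaussian superposition of autoregressions with coefficients in a set $\Lambda$. We work in their weak-signal scaling, with well-conditioned embeddings of comparable norms and records of equal, moderate length. For fixed $\Lambda=[a,1]$ with $0<a<1$, the minimax error for an edge weight has exact order

$$\sqrt{dp/N}+p\gamma\,(\gamma\sqrt N)^{-\theta},\qquad \theta=\tfrac4\pi\arctan\sqrt a,$$

where there are $d$ codes and $N$ events, the embeddings have dimension $p$, and $\gamma$ is their variance per coordinate. The first term is the standard error of Xu et al. The second cannot be avoided even with patient-level data. Two summary co-occurrence matrices, one with a signed window, attain the rate. For compact $\Lambda\subset(0,1)$ of positive capacity, the optimal exponent $\theta$ is the probability that planar Brownian motion from the origin leaves the unit disc before hitting $\Lambda$. The second term is a lower bound at every pair of codes at graph distance at least three. It disappears when the embeddings are quantitatively far from every centered quadric.

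*Keywords:* minimax lower bound, knowledge graph embedding, co-occurrence window, harmonic measure, hypothesis testing

## 1 Introduction

Embeddings of medical codes are often learned from co-occurrence counts in electronic health records (EHR), because counts are easier to share than records. Xu et al. (2023) gave this practice an inferential theory. They adopt the dynamic log-linear topic model of Arora et al. (2016) and join two codes in a knowledge graph (KG) when their embeddings are not orthogonal. They then show that a low-rank approximation of the pointwise mutual information (PMI) matrix is entrywise asymptotically normal. The resulting procedure is called KNIT.

Their theory requires every direction of the latent patient state to decay at the same known rate. They present this as an analytical convenience and report that KNIT tolerates other dynamics in simulations. The dynamics they simulate also treat all directions alike. Health records, however, mix acute and chronic conditions. We ask how far any procedure can extend the guarantee to several unknown time scales.

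An edge weight is the covariance of two logits at lag zero. Only one code is emitted at a time, so co-occurrences measure covariances at lags one and above. With one time scale, lag zero is recovered by rescaling. With a continuum of time scales, it must be recovered by analytic continuation. We find the statistical price of that continuation.

### 1.1 Our Contributions

Arora et al. (2016) and Lu, Yin and Cai (2023) bound the approximation error of the PMI matrix. Xu et al. (2023) add inference for a single time scale, and Fan (2026) studies inference for the PMI itself. Embedding cosines are also known to change under a joint linear reparametrization of embeddings and contexts (Park, Choe and Veitch, 2024). That ambiguity is absent here, since the marginal law of the discourse is known. We know of no earlier minimax result for edges under unknown dynamics.

All our results assume Gaussian dynamics and Assumptions 1–3 below. These keep the signal scaling of Xu et al. and add bounded conditioning, comparable embedding norms and bounds on the record length.

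First, we prove a lower bound for the complete patient-level data. It applies to every admissible embedding and every nonadjacent pair of codes with no common neighbor. Its exponent is a harmonic measure of the set of allowed autoregressive coefficients.

Second, we construct an explicit co-occurrence window with weights of both signs. For coefficients in $[a,1]$, it attains the minimax rate up to constants from summary data. As a result, the accuracy of KNIT can be retained if and only if $N\gamma^2\lesssim(d/p)^{1/(1-\theta)}$.

Third, we show that the loss comes from special geometry. If no centered quadric passes near all the embeddings, a regression of code frequencies on the PMI eigenvectors restores asymptotic normality at the original rate, with no knowledge of the dynamics.

Several tools are borrowed. The duality between linear estimators and two-point bounds is that of Donoho (1994). Polyanskiy, Suresh and Wu (2017) combine such a duality with complex analysis for population recovery, and Section S2 follows their strategy. Harmonic measure classically governs analytic continuation (see Trefethen, 2020). The closest deterministic work is Brown and Grabovsky (2024), who find an arcsine exponent for extrapolating completely monotone functions to larger arguments. They also show that extrapolation to smaller arguments, our direction, is impossible when the decay rates are unrestricted. The link between frequencies and embedding norms is due to Arora et al. (2016), and our quadric condition parallels the conic condition of rigidity theory (Connelly, 2005).

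### 1.2 Paper Organization

Section 2 gives the model and two estimators. Section 3 states the results, and Section 4 concludes. The paper is theoretical and contains no experiments. All proofs are in the Supplement.

## 2 Method

### 2.1 Notation

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. The Moore–Penrose inverse is $M^+$, the coordinate vectors are $e_w$, and $J=I_d-\mathbf 1\mathbf 1^\top/d$.

A *window* is a vector $b=(b_1,\dots,b_m)$, identified with the polynomial $b(\lambda)=\sum_{u=1}^m b_u\lambda^u$. We write $\|b\|_2$ for the norm of its coefficients and $\|f\|_\Lambda=\sup_\Lambda|f|$.

Limits are taken as $d\to\infty$. The symbols $\lesssim$, $\asymp$, $O_P$ and $o_P$ are uniform over the embeddings, dynamics and code pairs under consideration.

### 2.2 Records Generated at Several Time Scales

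There are $n$ independent records of length $T$, and $N=nT$. Given a latent path $z_{i,t}\in\mathbb R^p$, the codes of patient $i$ are independent with

$$\mathbb P(w_{i,t}=w\mid z_{i,t})=\frac{\exp(v_w^\top z_{i,t})}{\sum_{x=1}^d\exp(v_x^\top z_{i,t})},\qquad z_{i,t}\sim N(0,I_p).$$

In the notation of Xu et al., $z=\sqrt p\,\boldsymbol c$ and $v_w=\mathbf V_w/\sqrt p$. Let $V$ have rows $v_w^\top$, and let $\pi_w$ be the marginal probability of code $w$. As in their paper, we center $V$ so that $\sum_w\pi_wv_w=0$. The edge weights are the entries of $G=VV^\top$, and distinct codes $w,w'$ are adjacent when $G_{ww'}\ne0$.

Fix a compact set $\Lambda\subset(0,1]$. Let $\mathcal F(\Lambda)$ be the set of measures $F$ on $\Lambda$ whose values are real symmetric positive semidefinite matrices, with $F(\Lambda)=I_p$. The discourse is the centered stationary Gaussian process with

$$R_u=\mathbb E[z_tz_{t+u}^\top]=\int_\Lambda\lambda^{|u|}F(d\lambda),\qquad F\in\mathcal F(\Lambda)\text{ unknown}.$$

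If $F$ has atoms $F_j$ at points $\lambda_j$, then $z_t=\sum_jF_j^{1/2}z_t^{(j)}$ for independent standard AR(1) processes with coefficients $\lambda_j$. Xu et al. treat a single atom at $\sqrt\alpha$, where $\alpha=1-(\log d)/p^2$. We write $P_{V,F}$ for the law of all $n$ records.

Regard $\Lambda$ as a subset of the complex plane, and define

$$\theta=\theta(\Lambda)=\mathbb P(\text{Brownian motion from }0\text{ reaches the unit circle before }\Lambda).$$

Then $\theta>0$. Also $\theta<1$ exactly when $\Lambda$ has positive logarithmic capacity, for example when it contains an interval. Lemma S4 shows that $\theta([a,1])=\frac4\pi\arctan\sqrt a$.

Let $\gamma$ be the order of the eigenvalues of $V^\top V/d$, and put

$$s^2=p\gamma,\qquad\delta=\frac1{\gamma\sqrt N},\qquad\ell=\log(1/\delta).$$

Thus $s^2$ is the size of $|v_w|^2$, and $\delta$ is a noise-to-signal ratio.

### 2.3 Inferential Procedures

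For a window $b$ of length $m\le T/2$, define

$$C(b)=\frac1{2n(T-m)}\sum_{i=1}^n\sum_{t=1}^{T-m}\sum_{u=1}^mb_u\big(e_{w_{i,t}}e_{w_{i,t+u}}^\top+e_{w_{i,t+u}}e_{w_{i,t}}^\top\big),\qquad \widehat S(b)=d^2JC(b)J.$$

KNIT uses the flat window $b^0=(1/q,\dots,1/q)$ of fixed length $q$. With $\hat\pi=C(b^0)\mathbf 1$, it forms

$$\widehat{\mathrm{PMI}}_{ww'}=\log\frac{C(b^0)_{ww'}}{\hat\pi_w\hat\pi_{w'}}.$$

Under our assumptions, all counts are positive with probability tending to one. Let $\widehat U$ contain the $p$ leading eigenvectors of this matrix, and let $\widehat\Pi=\widehat U\widehat U^\top$. The KNIT estimate is $\widetilde{\mathrm{PMI}}=\widehat\Pi\,\widehat{\mathrm{PMI}}\,\widehat\Pi$. Both of our estimators keep its eigenspace and re-estimate the inner product on that space.

#### 2.3.1 Correction by a Signed Window

The first estimator is

$$\widehat G(b)=\widehat\Pi\,\widehat S(b)\,\widehat\Pi. \tag{1}$$

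A good window has $b\approx1$ on $\Lambda$, although necessarily $b(0)=0$. For $\Lambda=[a,1]$, put $r=1-1/\ell$ and $\zeta_0=(1-ra)/(1+ra)$, and expand

$$g(\lambda)=\frac{\cosh\big(\frac{2\ell}\pi\arccos\big(\zeta_0\frac{1+\lambda}{1-\lambda}\big)\big)}{\cosh\big(\frac{2\ell}\pi\arccos\zeta_0\big)}=1+\sum_{u\ge1}g_u\lambda^u .$$

Our window is

$$b^\star_u=-r^ug_u,\qquad1\le u\le\lceil2\ell^2\rceil. \tag{2}$$

It requires knowledge of $a$ and of the order of $\gamma$.

#### 2.3.2 Correction by Code Frequencies

The second estimator needs only the data used by KNIT. Let $\hat u_x^\top$ be the rows of $\widehat U$. Minimize

$$\sum_x\big(2d\hat\pi_x-c-\hat u_x^\top M\hat u_x\big)^2$$

over scalars $c$ and symmetric matrices $M$. With $\widehat M$ the minimizing matrix, set

$$G^\sharp=\widehat U\widehat M\widehat U^\top. \tag{3}$$

For either estimator $\check G\in\{\widehat G(b),G^\sharp\}$, we estimate the variance by

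$$\hat\sigma^2_{ww'}=\frac{d^2}{2qN}\big(|\widehat We_w|^2+|\widehat We_{w'}|^2\big),\qquad\widehat W=\widetilde{\mathrm{PMI}}^{+}\check G. \tag{4}$$

## 3 Theoretical Properties

The following assumptions are in force throughout.

**Assumption 1 (Embeddings).** For a constant $K$, the matrix $V$ belongs to the class $\mathcal V(K)$. This means that $V$ is centered, the eigenvalues of $V^\top V/d$ lie in $[\gamma/K,K\gamma]$, and $s^2/K\le|v_w|^2\le Ks^2$ for all $w$.

**Assumption 2 (Scaling).** We have $2\le p\le(\log d)^{O(1)}$, $\delta\lesssim d^{-5}$ and $s^2\lesssim\delta$.

**Assumption 3 (Record length).** We have $5\ell^2\le T\le\delta^{-\theta/5}$.

**Remark 1.** The signal parameter of Xu et al. is $\kappa^2\asymp d\gamma$. Their Assumptions 3.1 and 3.3 therefore imply Assumption 2. Assumption 1 is stronger than their conditions, which allow a logarithmic condition number and much shorter rows. Assumption 3 is an additional restriction. When $N$ is polynomial in $d$, it admits their minimal record length $T\asymp p^2\log d$.

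The standard error of KNIT is of order $\sqrt{dp/N}=s^2\delta\sqrt{d/p}$. Two time scales already produce a far larger bias.

**Proposition 1.** Suppose that $\Lambda$ has at least two points and $G_{ww'}=0$. Then there are $F\in\mathcal F(\Lambda)$ and a constant $c>0$ such that $\widetilde{\mathrm{PMI}}_{ww'}\ge cs^2$ with probability tending to one.

The next theorem limits every possible repair.

**Theorem 2 (Lower bound).** Suppose $\theta<1$. For each $\epsilon_0>0$ there is $c>0$ such that the following holds for large $d$. Let $V\in\mathcal V(K)$. Let $B$ be a symmetric matrix with $\|B\|_F\le1$ such that $v_x^\top Bv_x$ is constant in $x$ up to $O(s^4)$. Then there are $V'\in\mathcal V(2K)$ and $F,F'\in\mathcal F(\Lambda)$ with

$$\mathrm{TV}(P_{V,F},P_{V',F'})\le\epsilon_0,\qquad\big\|V'V'^\top-G-c\,\delta^\theta\,VBV^\top\big\|_{\max}\lesssim s^4 .$$

The graph itself can supply such a matrix $B$.

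**Corollary 3.** Suppose $\theta<1$, and fix $\epsilon_0>0$. Let $V\in\mathcal V(K)$, and let $w\neq w'$ be nonadjacent codes with no common neighbor. Consider any test, based on all the records, whose rejection probability under $P_{V,F}$ is at most $\alpha_0$ for every $F\in\mathcal F(\Lambda)$. For large $d$, its power is at most $\alpha_0+\epsilon_0$ at some alternative in $\mathcal V(2K)\times\mathcal F(\Lambda)$ whose $(w,w')$ edge weight is $\gtrsim s^2\delta^\theta$.

**Remark 2.** The exponent is unchanged if the discourse must move about as slowly as in Xu et al. Suppose $\sqrt\alpha\in\Lambda$. Then both processes can be chosen with mean squared step at most four times that of their AR(1) process. The separation shrinks only by the factor $1-\sqrt\alpha$, whose reciprocal is polylogarithmic in $d$. See Section S3.

For the upper bounds, define the cost of a window by

$$\varrho(b)=\|1-b\|_\Lambda+\delta\|b\|_2+p\delta\|b\|_{[0,1]}.$$

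The three terms measure extrapolation bias, sampling noise and softmax nonlinearity.

**Theorem 4 (Signed windows).** For $w\ne w'$ there are deterministic $\sigma_{ww'}\asymp\sqrt{dp/N}$ and random variables $Z_{ww'}\to N(0,1)$ in distribution with the following property. For every deterministic window $b$ of length at most $T/2$,

$$\widehat G(b)_{ww'}-G_{ww'}=\sigma_{ww'}Z_{ww'}+O_P\big(s^2\varrho(b)\big).$$

Moreover:

1. If $\Lambda=[a,1]$, then $\varrho(b^\star)\lesssim\delta^\theta+p\delta$.
2. If $\Lambda\subset(0,1)$, then for each $\epsilon>0$ some window of length $O(\ell)$ has $\varrho(b)\lesssim\delta^{\theta-\epsilon}$.
3. If $\varrho(b)=o(\delta\sqrt{d/p})$, then $(\widehat G(b)_{ww'}-G_{ww'})/\hat\sigma_{ww'}\to N(0,1)$.

Together with a lower bound for the first error term, these results give the minimax rate.

**Theorem 5 (Minimax rate).** Fix $a\in(0,1)$, $\Lambda=[a,1]$, $K\ge10$ and $w\ne w'$. Put

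$$r_N=\sqrt{dp/N}+p\gamma\,(\gamma\sqrt N)^{-\theta},\qquad\theta=\tfrac4\pi\arctan\sqrt a .$$

Then $\widehat G(b^\star)_{ww'}-G_{ww'}=O_P(r_N)$ uniformly over $\mathcal V(K)\times\mathcal F(\Lambda)$. Conversely, for some $c>0$ and all large $d$,

$$\inf_{\hat g}\ \sup_{V\in\mathcal V(K),\,F\in\mathcal F(\Lambda)}P_{V,F}\big(|\hat g-G_{ww'}|\ge c\,r_N\big)\ge\tfrac13,$$

where the infimum is over all estimators based on the complete records.

For any compact $\Lambda\subset(0,1)$ with $\theta(\Lambda)<1$, the lower bound holds with exponent $\theta(\Lambda)$. For every $\epsilon>0$, a suitable window gives the upper bound with exponent $\theta(\Lambda)-\epsilon$.

**Remark 3.** For $\Lambda=[a,1]$, the KNIT rate is attainable if and only if $N\gamma^2\lesssim(d/p)^{1/(1-\theta)}$. If $\theta<0.9$, which covers $a\le0.72$, this fails everywhere under our assumptions. For every fixed $a<1$, it fails at some admissible sample sizes that are polynomial in $d$.

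For example, take $a=1/3$, $N\asymp d^{30}$ and $\gamma=d^{-9}$. Then $\theta=2/3$, and the best possible error relative to $s^2$ is of order $d^{-4}$. With one known time scale, KNIT achieves $d^{-11/2}p^{-1/2}$.

Theorem 2 uses a quadric through the embeddings. Our last result shows that some such condition is needed.

**Theorem 6 (Correction by frequencies).** Suppose in addition that, for all symmetric $B$,

$$\min_{c\in\mathbb R}\ \frac1d\sum_x\big(v_x^\top Bv_x-c\big)^2\gtrsim\gamma^2\|B\|_F^2. \tag{5}$$

Then for every $F\in\mathcal F(\Lambda)$ and $w\ne w'$,

$$(G^\sharp_{ww'}-G_{ww'})/\hat\sigma_{ww'}\to N(0,1),\qquad \hat\sigma_{ww'}/\sigma_{ww'}\to1\text{ in probability}.$$

**Remark 4.** The scale in (5) is that of random embeddings, since $\mathrm{Var}(v^\top Bv)=2\gamma^2\|B\|_F^2$ for $v\sim N(0,\gamma I_p)$. By the proof of Corollary 3, condition (5) forces the KG to have diameter at most two. It fails whenever two codes have disjoint closed neighborhoods.

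## 4 Conclusion

The assumption of a single time scale cannot in general be removed without loss. Under our assumptions, a continuum of time scales adds an error term whose exponent is a harmonic measure. For $\Lambda=[a,1]$, patient-level data give no advantage in rate over two summary matrices, provided one of them uses a suitable signed window.

We have not treated strong signals, non-Gaussian dynamics or adaptation to an unknown $\Lambda$. We also leave open the local rate at embeddings that satisfy neither the hypothesis of Theorem 2 nor condition (5).

# Supplement

## S1 Expansions of the Model

The assumptions give

$$N^{-1/2}=\gamma\delta,\qquad s^4\lesssim p/\sqrt N,\qquad Ts\to0,\qquad d^4\delta\to0. \tag{S1}$$

Put $\bar V=JV$, with rows $\bar v_w^\top$. Replacing $V$ by $\bar V$ does not change the law of the records. For $y\in\mathbb R^d$, let $h_w(y)=de^{y_w}/\sum_xe^{y_x}$. Call a centered Gaussian vector $y$ *small* if $\mathbf 1^\top y=0$ and $\max_x\mathrm{Var}(y_x)\lesssim s^2$.

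### S1.1 A Single Emission

**Lemma S1.** (i) If $y$ is small and $k,j$ are fixed, then $\sup_{|\tau|\le1}\|\partial_\tau^kh_w(\tau y)\|_{L^j}\lesssim s^k$.

(ii) Let $V$ be centered with $\max_w|\bar v_w|\lesssim s$. For $z\sim N(0,I_p)$, put $a_w=\mathbb E[z\,h_w(Vz)]$ and $\psi_w(z)=h_w(Vz)-1-a_w^\top z$. Then, for a scalar $c_0$ independent of $w$,

$$|v_w-\bar v_w|+|a_w-v_w|\lesssim s^3,\qquad\|\psi_w\|_{L^2}\lesssim s^2,\qquad2d\pi_w=G_{ww}+c_0+O(s^4).$$

*Proof.* (i) Jensen's inequality gives $\sum_xe^{\tau y_x}\ge d$, so $h_w(\tau y)\le e^{\tau y_w}$. Write $\langle y^k\rangle=d^{-1}\sum_xh_x(\tau y)y_x^k$. By the Minkowski and Hölder inequalities, $\|\langle y^k\rangle\|_{L^j}\lesssim s^k$.

We have $\partial_\tau h_w=h_w(y_w-\langle y\rangle)$. By induction, $\partial_\tau^kh_w$ is $h_w$ times a fixed polynomial in $y_w,\langle y\rangle,\dots,\langle y^k\rangle$, each monomial of which contains $k$ factors of $y$. Hölder's inequality gives the claim.

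(ii) Apply (i) and Taylor's formula with $y=\bar Vz$:

$$h_w(y)=1+y_w+\tfrac12\Big(y_w^2-d^{-1}\sum_xy_x^2\Big)+c_w(y)+O_{L^2}(s^4).$$

Here $c_w$ is a cubic form with $\|c_w(y)\|_{L^2}\lesssim s^3$. Taking expectations gives

$$d\pi_w=1+\tfrac12\Big(|\bar v_w|^2-d^{-1}\sum_x|\bar v_x|^2\Big)+O(s^4).$$

By centering, $v_w-\bar v_w=-\sum_x(\pi_x-1/d)\bar v_x=O(s^3)$. This proves the formula for $\pi_w$.

Even functions are orthogonal to $z$, and $|\mathbb E[z\xi]|\le\|\xi\|_{L^2}$ for every scalar $\xi$. Hence $a_w=\bar v_w+O(s^3)$. The bound on $\psi_w$ follows from the same expansion. ∎

Let $A$ have rows $a_w^\top$. Since $\sum_wh_w=d$, we have $A^\top\mathbf 1=0$. For $V\in\mathcal V(K)$, the lemma also gives

$$\|AA^\top-G\|_{\max}\lesssim s^4,\qquad|a_w|\asymp s,\qquad\text{all singular values of }A\text{ are }\asymp\sqrt{d\gamma}. \tag{S2}$$

### S1.2 The Likelihood of a Record

Let $Q$ be the uniform law on $[d]^T$, and let $L$ be the density of one record with respect to $Q$. Put $\Gamma_u=\bar VR_u\bar V^\top$.

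We repeatedly use the following orthogonality. Suppose the matrices $X_{tt'}$ have zero row and column sums. Then under $Q$ the variables $X_{tt'}(x_t,x_{t'})$, $t<t'$, are centered and uncorrelated, with variances $\|X_{tt'}\|_F^2/d^2$. Indeed, among two distinct pairs some index occurs only once, and averaging over it gives zero.

**Lemma S2.** (i) $\sup|L-1|\to0$.

(ii) Consider two models $(V,F)$ and $(V',F')$ with $\max_w(|\bar v_w|+|\bar v'_w|)\lesssim s$, and put $\Delta_u=\Gamma'_u-\Gamma_u$. Let $\beta\lesssim\delta^\theta+\sqrt d\,\delta$. Suppose that $\|\Delta_u\|_{\max}\lesssim s^2\beta$ for $0\le u<T$, and that the diagonal of $\Delta_0$ is constant up to $O(s^4\beta)$. Then

$$\mathrm{TV}(P_{V,F},P_{V',F'})^2\lesssim\frac N{d^2}\sum_{u=1}^{T-1}\|\Delta_u\|_F^2+o(1).$$

The lag-zero matrix is absent from this bound. This is the source of the lower bound.

*Proof.* Fix a record $x$. Put $y_t=\bar Vz_t$ and $H(y)=\prod_th_{x_t}(y_t)$, so that $L(x)=\mathbb EH(y)$.

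(i) Since $H\le\exp(\sum_ty_{t,x_t})$, we have $L\le e^{O(T^2s^2)}$. Two applications of Jensen's inequality give

$$\log L\ge-\sum_t\log\Big(d^{-1}\sum_w\mathbb Ee^{y_{t,w}}\Big)\ge-O(Ts^2).$$

Now use $Ts\to0$.

(ii) Put $f_t=h(y_t)/d$, a probability vector, and define

$$D(y)=\sum_{t,t'}(e_{x_t}-f_t)^\top\Delta_{|t-t'|}(e_{x_{t'}}-f_{t'})-\sum_t\mathrm{tr}\big(\Delta_0(\mathrm{diag}f_t-f_tf_t^\top)\big).$$

Contracting the Hessian of $H$ with the difference of the two covariances gives $HD$. Take independent logit arrays $y,y'$ from the two models. Gaussian integration by parts yields

$$L'(x)-L(x)=\frac12\int_0^1\mathbb E\,(HD)\big(\sqrt\xi\,y'+\sqrt{1-\xi}\,y\big)\,d\xi .$$

Let $\tilde y$ be one of the interpolated arrays. Each $\tilde y_t$ is small. For $k\le2$ and $|\tau|\le1$, we claim

$$\|\partial_\tau^kH(\tau\tilde y)\|_{L^2}\lesssim(Ts)^k,\qquad\|\partial_\tau^kD(\tau\tilde y)\|_{L^2}\lesssim T^2s^{2+k}\beta .$$

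The first bound follows from $H\le\exp(\tau\sum_t\tilde y_{t,x_t})$ and

$$\partial_\tau\log H=\sum_t\big(\tilde y_{t,x_t}-\langle\tilde y_t\rangle\big),\qquad\partial^2_\tau\log H=-\sum_t\big(\langle\tilde y_t^2\rangle-\langle\tilde y_t\rangle^2\big).$$

For the second, bound each bilinear form in $D$ by $\|\Delta_u\|_{\max}$ times two $\ell_1$ norms. By Lemma S1(i), the $\ell_1$ norm of $\partial_\tau^kf_t$ is $O(s^k)$ in every fixed $L^j$.

Now expand $HD$ to second order in $\tau$. The linear term has mean zero, so

$$\mathbb E(HD)(\tilde y)=D(0)+O(T^4s^4\beta).$$

Since $\Delta_u\mathbf 1=0$,

$$\tfrac12D(0)=\sum_{t<t'}\Delta_{t'-t}(x_t,x_{t'})+\tfrac12\sum_t\big(\Delta_0(x_t,x_t)-d^{-1}\mathrm{tr}\Delta_0\big).$$

The last sum is $O(Ts^4\beta)$. Orthogonality and $Ns^8\lesssim p^2$ therefore give

$$n\,\mathbb E_Q(L'-L)^2\lesssim\frac N{d^2}\sum_{u=1}^{T-1}\|\Delta_u\|_F^2+p^2T^7\beta^2 .$$

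We have $T^7\delta^{2\theta}\le\delta^{3\theta/5}$ and $T^7d\delta^2\lesssim\delta^{2/5}$, so the last term tends to zero.

By (i), the chi-square divergence for one record is at most $2\mathbb E_Q(L'-L)^2$ for large $d$. It bounds the Kullback–Leibler divergence, which adds over patients. Pinsker's inequality completes the proof. ∎

## S2 The Window Problem

**Lemma S3.** Suppose $\theta<1$. For all sufficiently small $\eta>0$ and every $T$, there is a signed measure $\nu$ on $\Lambda$ with $|\nu|(\Lambda)\le1$ whose moments $\nu_u=\int\lambda^ud\nu$ satisfy

$$\nu_0=\tfrac12\eta^\theta,\qquad\sum_{u=1}^{T-1}\nu_u^2\le\eta^2 .$$

*Proof.* Consider $\int(1-b)\,d\nu+\eta\|b\|_2$. It is convex and continuous in $b\in\mathbb R^{T-1}$. It is affine and continuous in $\nu$ on the weak-* compact convex set $\{|\nu|(\Lambda)\le1\}$. Its infimum over $b$ equals $\nu_0$ if $\sum_{u=1}^{T-1}\nu_u^2\le\eta^2$, and equals $-\infty$ otherwise. By the minimax theorem (Sion, 1958), the largest feasible $\nu_0$ is

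$$\inf_b\big\{\|1-b\|_\Lambda+\eta\|b\|_2\big\}. \tag{S3}$$

Put $f=1-b$ and $M^2=1+\|b\|_2^2$. Then $M^2$ is the mean of $|f|^2$ on the unit circle. Let $\omega$ be the point at which Brownian motion from $0$ first meets $\Lambda$ or the circle. Let $\mathcal E$ be the event that it meets the circle first, so $\mathbb P(\mathcal E)=\theta$.

On $\mathcal E$, the point $\omega$ coincides with the exit point from the disc, whose unconditional law is uniform. Thus $\mathbb E[|f(\omega)|^2;\mathcal E]\le M^2$. Subharmonicity of $\log|f|$ and Jensen's inequality give

$$0=\log|f(0)|\le\mathbb E\log|f(\omega)|\le(1-\theta)\log\|f\|_\Lambda+\tfrac\theta2\log(M^2/\theta).$$

Consequently

$$\|f\|_\Lambda+\eta M\ge\|f\|_\Lambda^{1-\theta}(\eta M)^\theta\ge\theta^{\theta/2}\eta^\theta\ge0.8\,\eta^\theta .$$

Since $M\le1+\|b\|_2$, the value (S3) is at least $0.8\eta^\theta-\eta$. This exceeds $\eta^\theta/2$ for small $\eta$. Scale down a maximizing measure to obtain equality. ∎

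**Lemma S4.** For $\Lambda=[a,1]$, we have $\theta=\frac4\pi\arctan\sqrt a$. For large $\ell$, the window (2) satisfies

$$\|1-b^\star\|_\Lambda\le4e\,\delta^\theta,\qquad\|b^\star\|_2\le2e\,\delta^{\theta-1},\qquad\|b^\star\|_{[0,1]}\le3 .$$

*Proof.* The map $\lambda\mapsto\frac{1-a}{1+a}\cdot\frac{1+\lambda}{1-\lambda}$ sends the disc onto the right half-plane and $[a,1)$ onto $[1,\infty)$. The principal branch of $\arccos$ sends this slit half-plane onto the strip $0<\mathrm{Re}<\pi/2$. The circle goes to the line $\mathrm{Re}=\pi/2$, and the slit goes to $\mathrm{Re}=0$. The origin goes to $\arccos\frac{1-a}{1+a}=2\arctan\sqrt a$. Conformal invariance gives the formula for $\theta$.

Put $k=2\ell/\pi$. On the two sides of $[1,\infty)$, the boundary values of $\arccos\zeta$ are $\pm i\,\mathrm{arccosh}\,\zeta$. Since $\cosh$ is even, $\cosh(k\arccos\zeta)$ extends analytically to the whole right half-plane. It has three properties:

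- Its modulus is at most $\cosh(k\pi/2)\le1/\delta$ everywhere.
- Its modulus is at most $1$ on $[1,\infty)$.
- It is positive and decreasing on $(0,1]$.

The denominator of $g$ is $\cosh(\ell\theta')$, where $\theta'=\frac4\pi\arctan\sqrt{ra}$. The derivative of $\frac4\pi\arctan\sqrt a$ with respect to $\log a$ is at most $1/\pi$. Hence $\theta-\theta'\le1/\ell$, and the denominator is at least $\delta^{-\theta}/(2e)$.

Put $M=2e\delta^{\theta-1}$. We conclude that $|g|\le M$ on the disc, $|g|\le M\delta$ on $[ra,1)$, and $|g|\le1$ on $[0,1)$. The coefficients $g_u$ are real, and Parseval's identity gives $\|b^\star\|_2\le M$. With $m=\lceil2\ell^2\rceil$ and $|\lambda|\le1$,

$$|1-b^\star(\lambda)-g(r\lambda)|\le M\sum_{u>m}r^u\le M\ell\delta^2\le M\delta .$$

The two remaining bounds follow. ∎

**Lemma S5.** Let $\Lambda\subset(0,1)$ be compact and let $\epsilon>0$. There is a window of length $O(\ell)$ with $\varrho(b)\lesssim\delta^{\theta-3\epsilon}$.

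*Proof.* A Brownian path stopped at the circle is compact. If it misses $\Lambda$, it therefore misses a neighborhood of $\Lambda$. So we can choose a finite union $\Lambda'\subset(0,1)$ of closed intervals, containing $\Lambda$ in its interior, with $\theta(\Lambda')\ge\theta-\epsilon$.

We use the classical representation of hitting probabilities (Port and Stone, 1978). There is a finite measure $\mu$ on $\Lambda'$ such that the probability of hitting $\Lambda'$ before the circle, starting from $\lambda$, equals

$$\int\mathcal G(\lambda,x)\,\mu(dx),\qquad\mathcal G(\lambda,x)=\log\Big|\frac{1-x\lambda}{x-\lambda}\Big|\ge0 .$$

This potential equals $1$ on $\Lambda$ and is at most $1-\theta+\epsilon$ at the origin.

Approximate $\mu$ weakly by measures $\mu_k$ made of finitely many atoms $x_j\in\Lambda'$, each of mass $1/k$. By Dini's theorem, for a large constant $C$ the potential of $\mu$ with the continuous kernel $\min(\mathcal G,C)$ exceeds $1-\epsilon/2$ on $\Lambda$. For this kernel, the potentials of $\mu_k$ converge uniformly on $\Lambda$. The kernel $\mathcal G(0,\cdot)$ is also continuous on $\Lambda'$. Thus, for one large fixed $k$, the Blaschke product $\varphi(\lambda)=\prod_j\frac{x_j-\lambda}{1-x_j\lambda}$ satisfies

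$$\|\varphi\|_\Lambda\le e^{-k(1-\epsilon)},\qquad\varphi(0)\ge e^{-k(1-\theta+2\epsilon)} .$$

Put $f=(\varphi/\varphi(0))^{\lceil\ell/k\rceil}$. Then $f(0)=1$, $\|f\|_\Lambda\lesssim\delta^{\theta-3\epsilon}$, and $|f|\lesssim\delta^{\theta-1-2\epsilon}$ on the closed disc.

The fixed function $\varphi$ is analytic on a closed disc of some radius $R>1$. The $u$th Taylor coefficient of $f$ is therefore at most $e^{O(\ell)}R^{-u}$ in modulus. Truncating $1-f$ at a suitable degree $O(\ell)$ changes it by at most $\delta$ on the closed unit disc. This truncation is the required window, because $p\lesssim\delta^{-\epsilon}$. ∎

## S3 Proofs of the Lower Bounds

### S3.1 Proof of Theorem 2

Apply Lemma S3 with $\eta=c_1\delta$, where $c_1$ is a small constant. Choose a probability measure $\mu\ge|\nu|$ on $\Lambda$, and set

$$F=\mu I_p,\qquad M=I_p+\nu_0B,\qquad F'=M^{-1/2}(\mu I_p+\nu B)M^{-1/2}.$$

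Since $\|B\|\le1$, the measure $\mu I_p+\nu B$ is positive semidefinite. Its total mass is $M$. Hence $F,F'\in\mathcal F(\Lambda)$.

Let $V'$ be $VM^{1/2}$ after centering, so that $\bar V'=\bar VM^{1/2}$. By Lemma S1, $v'_x=M^{1/2}v_x+O(s^3)$. Thus $V'\in\mathcal V(2K)$ for large $d$, and entrywise

$$V'V'^\top=G+\nu_0VBV^\top+O(s^4),\qquad\nu_0=\tfrac12c_1^\theta\delta^\theta .$$

The logit covariances differ by $\Delta_u=\nu_u\bar VB\bar V^\top$. Since $\eta\le\nu_0$ for large $d$, we have $\|\Delta_u\|_{\max}\lesssim s^2\nu_0$ for $0\le u<T$. Moreover $\bar v_x^\top B\bar v_x=v_x^\top Bv_x+O(s^4)$, so the diagonal of $\Delta_0$ is constant up to $O(s^4\nu_0)$. Finally, $\|\bar VB\bar V^\top\|_F\le Kd\gamma$. Lemma S2 with $\beta=\nu_0$ gives

$$\mathrm{TV}(P_{V,F},P_{V',F'})^2\lesssim N\gamma^2\eta^2+o(1)=c_1^2+o(1).$$

Choose $c_1$ small enough. ∎

*Justification of Remark 2.* Put $\phi=1-\sqrt\alpha$. Replace $\nu$ by $\phi\nu$, and replace $\mu$ by $\phi\mu$ plus an atom of mass $1-\phi$ at $\sqrt\alpha$. The proof is unchanged, with the separation multiplied by $\phi$. The mean squared step is $2\,\mathrm{tr}(I_p-R_1)$. It equals $2p\phi$ for the AR(1) process and is at most $(6+o(1))p\phi$ for both new processes.

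### S3.2 Proof of Corollary 3

The unit vectors $f=v_w/|v_w|$ and $f'=v_{w'}/|v_{w'}|$ are orthogonal. Put $B=(ff'^\top+f'f^\top)/\sqrt2$, so $\|B\|_F=1$. Every embedding, including $v_w$ and $v_{w'}$, is orthogonal to $f$ or to $f'$. Hence $v_x^\top Bv_x=0$ for all $x$.

Also $v_w^\top Bv_{w'}=|v_w||v_{w'}|/\sqrt2\gtrsim s^2$. Since $s^4\lesssim s^2\delta=o(s^2\delta^\theta)$, Theorem 2 supplies the alternative. ∎

### S3.3 Proof of the Lower Bound in Theorem 5

Build a matrix $\bar V$ from pairs of rows $\pm se_j^\top$, spread as evenly as possible over $j\le p$. If $d$ is odd, also include the three rows $2se_1^\top,-se_1^\top,-se_1^\top$. Arrange that $\bar v_w=se_1$ and $\bar v_{w'}=se_2$. The columns sum to zero.

By Lemma S1, centering moves each row by $O(s^3)$. It therefore changes edge weights by $O(s^4)$, which is negligible relative to both terms of $r_N$. The centered matrix lies in $\mathcal V(5)$ for large $d$.

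*The second term.* Apply Theorem 2 with $B=(e_1e_2^\top+e_2e_1^\top)/\sqrt2$ and $\epsilon_0=1/3$. The two models have $(w,w')$ edge weights that differ by $\gtrsim s^2\delta^\theta$.

*The first term.* In both models, use the isotropic AR(1) process with coefficient $\lambda_0=\min\Lambda<1$. Put $\beta=c_2\delta\sqrt{d/p}$. Obtain $\bar V'$ by replacing $\bar v_w$ and one opposite row by $\pm s(e_1\cos\beta+e_2\sin\beta)$. Row norms and column sums are unchanged.

Thus $\Delta_u=\lambda_0^u\Delta_0$, where $\Delta_0$ has zero diagonal and

$$\|\Delta_0\|_{\max}\lesssim s^2\beta,\qquad\|\Delta_0\|_F\le(\|\bar V\|+\|\bar V'\|)\|\bar V'-\bar V\|_F\lesssim\sqrt{d\gamma}\,s\beta .$$

Lemma S2 gives $\mathrm{TV}^2\lesssim c_2^2+o(1)$, so $\mathrm{TV}\le1/3$ for small $c_2$. The edge weights differ by $s^2\sin\beta+O(s^4)\gtrsim\sqrt{dp/N}$.

In either pair of models, any estimator errs by at least half the separation with probability at least $(1-\mathrm{TV})/2\ge1/3$ under one of the two. Take the pair with the larger separation. ∎

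## S4 Proofs of the Upper Bounds

### S4.1 Weighted Co-occurrence Matrices

**Lemma S6.** Let $b$ have length $m\le T/2$.

(i) $\mathbb E\widehat S(b)=A\big(\int b\,dF\big)A^\top+\Psi$, where $\|\Psi\|_{\max}\lesssim s^4\|b\|_{[0,1]}$.

(ii) For deterministic symmetric $X$ with $X\mathbf 1=0$,

$$\mathrm{Var}\langle X,\widehat S(b)\rangle=(1+o(1))\frac{d^2\|X\|_F^2\|b\|_2^2}{n(T-m)} .$$

For every deterministic $X$, the standard deviation is $\lesssim d\|X\|_F\|b\|_2/\sqrt N$.

*Proof.* (i) By conditional independence, lag $u$ contributes the matrix

$$\mathbb E\big[(Az_0+\psi(z_0))(Az_u+\psi(z_u))^\top\big].$$

The cross terms vanish, because $\mathbb E[z_0\mid z_u]=R_uz_u$ and $\mathbb E[z\psi(z)^\top]=0$.

Let $\psi_{w,k}$ be the Hermite coefficient tensors of $\psi_w$, normalized so that $\sum_k|\psi_{w,k}|^2=\|\psi_w\|_{L^2}^2$. Then

$$\Psi_{ww'}=\sum_k\Big\langle\psi_{w,k},\Big(\sum_ub_uR_u^{\otimes k}\Big)\psi_{w',k}\Big\rangle,$$

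and

$$\sum_ub_uR_u^{\otimes k}=\int b(\lambda_1\cdots\lambda_k)\,F(d\lambda_1)\otimes\cdots\otimes F(d\lambda_k).$$

The product measure is positive semidefinite with total mass equal to the identity. So this operator has norm at most $\|b\|_{[0,1]}$. Cauchy–Schwarz and Lemma S1 give the bound on $\Psi$.

(ii) The statistic is an average of $n$ independent copies of

$$Y=\frac{d^2}{T-m}\sum_{t\le T-m}\sum_{u\le m}b_uX(w_t,w_{t+u}).$$

By orthogonality, $\mathbb E_QY=0$ and $\mathbb E_QY^2=d^2\|X\|_F^2\|b\|_2^2/(T-m)$. By Lemma S2(i),

$$\mathrm{Var}\,Y=\mathbb E_Q[LY^2]-\big(\mathbb E_Q[(L-1)Y]\big)^2=(1+o(1))\,\mathbb E_QY^2 .$$

A general $X$ can be replaced by $J(X+X^\top)J/2$. This leaves the statistic unchanged and does not increase the Frobenius norm. ∎

### S4.2 The Eigenspace of the PMI Matrix

We use two published perturbation bounds.

First, let $S\succeq0$ have rank $p$, range projector $\Pi$ and smallest positive eigenvalue $\lambda$. Let $E$ be symmetric with $\|E\|\le\lambda/8$. Then the leading rank-$p$ eigenprojector $\widehat\Pi$ of $S+E$ satisfies (Xia, 2021, Theorem 1)

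$$\widehat\Pi-\Pi=\Pi^\perp ES^++S^+E\Pi^\perp+O(\|E\|^2/\lambda^2),\qquad\Pi^\perp=I-\Pi, \tag{S4}$$

with the remainder in operator norm.

Second, for matrices of the same size (Stewart, 1977, Theorem 3.3),

$$\|M_1^+-M_2^+\|\le3\max(\|M_1^+\|^2,\|M_2^+\|^2)\,\|M_1-M_2\|. \tag{S5}$$

Put $\bar R=\int b^0dF$, so that $(\min\Lambda)^qI_p\preceq\bar R\preceq I_p$. Define

$$S=A\bar RA^\top,\qquad W=S^+AA^\top=A(A^\top A)^{-1}\bar R^{-1}A^\top,\qquad G^*=\widehat\Pi AA^\top\widehat\Pi,$$

$$E^\circ=\widehat S(b^0)-\mathbb E\widehat S(b^0),\qquad\sigma_{ww'}^2=\frac{d^2}{2qN}\big(|We_w|^2+|We_{w'}|^2\big).$$

By (S2), the positive eigenvalues of $S$ are $\asymp d\gamma$, and $|\Pi e_w|\asymp|We_w|\asymp\sqrt{p/d}$. In particular, $\sigma_{ww'}\asymp\sqrt{dp/N}$. The vectors $\Pi e_w$, $\Pi^\perp e_w$ and $We_w$ all have $\ell_1$ norm $\lesssim\sqrt p$.

**Lemma S7.** We have $\|\widehat{\mathrm{PMI}}-S\|_F=O_P(d^2/\sqrt N)$ and $\|\widehat\Pi-\Pi\|=O_P(d\delta)$. Moreover,

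$$\big\|G^*-G-\Pi^\perp E^\circ W-W^\top E^\circ\Pi^\perp\big\|_{\max}=O_P(p^2/\sqrt N). \tag{S6}$$

For $w\ne w'$, the variable $Z_{ww'}=(G^*_{ww'}-G_{ww'})/\sigma_{ww'}$ converges in distribution to $N(0,1)$.

*Proof.* *Step 1: linearizing the logarithm.* Put $D=d^2C(b^0)-\mathbf 1\mathbf 1^\top$. Its entries have mean $O(s^2)$ by Lemma S1. Each entry is an average of $n$ independent variables bounded by $d^2$. Hence

$$\|D-\mathbb ED\|_F=O_P(d^3/\sqrt n)=O_P(\gamma\,d^3\delta\sqrt T)=o_P(\gamma).$$

So $\|D\|_{\max}=O_P(s^2)$, and all counts are positive with probability tending to one.

The row averages of $D$ are $d\hat\pi_w-1$, and its grand average is zero. Expanding the logarithms gives $\widehat{\mathrm{PMI}}=JDJ+O_P(s^4)$ in maximum norm, and $JDJ=\widehat S(b^0)$. By Lemma S6, the matrix $E=\widehat{\mathrm{PMI}}-S$ therefore satisfies

$$\|E-E^\circ\|_{\max}=O_P(s^4),\qquad\|E^\circ\|_F+\|E\|_F=O_P(d^2/\sqrt N)=O_P(d\gamma\cdot d\delta).$$

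*Step 2: expanding the projector.* Formula (S4) gives the bound on $\widehat\Pi-\Pi$. It also gives, in operator norm,

$$G^*-AA^\top=\Pi^\perp EW+W^\top E\Pi^\perp+O_P\big(d\gamma(d\delta)^2\big).$$

The remainder is $O_P(d^3\delta/\sqrt N)=o_P(N^{-1/2})$. By the $\ell_1$ bounds, replacing $E$ by $E^\circ$ changes all entries by $O_P(ps^4)$. Together with (S1) and (S2), this proves (S6).

*Step 3: normality.* Put $x=(J-\Pi)e_w$, $x'=(J-\Pi)e_{w'}$, $y=We_w$ and $y'=We_{w'}$. The $(w,w')$ entry of the linear term in (S6) is $\langle X,E^\circ\rangle$, where $X$ is the symmetric part of $xy'^\top+x'y^\top$.

All four vectors are orthogonal to $\mathbf 1$. The vectors $x,x'$ are orthogonal to $y,y'$. Also $|x|,|x'|\to1$ and $x^\top x'\to0$. Therefore

$$\|X\|_F^2=\big(\tfrac12+o(1)\big)(|y|^2+|y'|^2).$$

By Lemma S6(ii), the variance of $\langle X,E^\circ\rangle$ is $(1+o(1))\sigma_{ww'}^2$.

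Each patient's term $Y$ is bounded by $d^2\|X\|_F$. The ratio of this bound to the standard deviation of the sum over patients is $O(dT/\sqrt N)$, which tends to zero. The Lindeberg theorem applies. Finally, $p^2/\sqrt N=o(\sigma_{ww'})$. ∎

**Lemma S8.** If $\|\check G-G^*\|=O_P(d^{5/2}/\sqrt N)$, then the estimate (4) satisfies $\hat\sigma_{ww'}/\sigma_{ww'}\to1$ in probability.

*Proof.* Lemma S7 gives $\|G^*-AA^\top\|=O_P(d^2/\sqrt N)$. Also $\|\widetilde{\mathrm{PMI}}-S\|\le2\|E\|$, since $\widetilde{\mathrm{PMI}}$ is a best rank-$p$ approximation of $S+E$. By Weyl's inequality and (S5),

$$\|\widehat W-W\|=O_P(d^{3/2}\delta)=o_P(\sqrt{p/d}).$$

The claim follows because $|We_w|\asymp\sqrt{p/d}$. ∎

### S4.3 Proof of Proposition 1

By Lemma S7 and (S2), $\widetilde{\mathrm{PMI}}_{ww'}=v_w^\top\bar Rv_{w'}+o_P(\gamma)$.

Choose $\lambda_1<\lambda_2$ in $\Lambda$. Let $F(\{\lambda_2\})$ be the projector onto $v_w/|v_w|+v_{w'}/|v_{w'}|$, and let $F(\{\lambda_1\})$ be the complementary projector. Since $v_w\perp v_{w'}$,

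$$v_w^\top\bar Rv_{w'}=\tfrac12\big(b^0(\lambda_2)-b^0(\lambda_1)\big)|v_w||v_{w'}|\gtrsim s^2 .\qquad∎$$

### S4.4 Proof of Theorem 4 and the Upper Bound in Theorem 5

We have $\widehat G(b)-G^*=\widehat\Pi\,\Xi\,\widehat\Pi$, where

$$\Xi=A\Big(\int(b-1)\,dF\Big)A^\top+\Psi+\big(\widehat S(b)-\mathbb E\widehat S(b)\big).$$

The integral has operator norm at most $\|1-b\|_\Lambda$. Lemma S6 then gives $\|\Xi\|=O_P(d^2\gamma\varrho(b))$. Replacing $\widehat\Pi$ by $\Pi$ therefore costs

$$O_P\big(d^3\delta\,\gamma\varrho(b)\big)=o_P\big(\gamma\varrho(b)\big).$$

The three terms of $\Xi$ contribute to $(\Pi\,\Xi\,\Pi)_{ww'}$, respectively,

$$O\big(s^2\|1-b\|_\Lambda\big),\qquad O\big(ps^4\|b\|_{[0,1]}\big),\qquad O_P\Big(\frac{d\,|\Pi e_w||\Pi e_{w'}|\,\|b\|_2}{\sqrt N}\Big)=O_P\big(s^2\delta\|b\|_2\big).$$

Their sum is $O_P(s^2\varrho(b))$. Lemma S7 now gives the stated expansion.

Parts 1 and 2 follow from Lemmas S4 and S5. For large $d$, both windows have length at most $T/2$ by Assumption 3.

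In part 3, the remainder is $o_P(\sigma_{ww'})$. Also $\|\widehat G(b)-G^*\|\le\|\Xi\|=O_P(d^{5/2}/\sqrt N)$, so Lemma S8 applies.

Since $s^2p\delta=p^2/\sqrt N=o(\sqrt{dp/N})$, parts 1 and 2 give the upper bounds in Theorem 5. ∎

### S4.5 Proof of Theorem 6

Put $U=A(A^\top A)^{-1/2}$, with rows $u_x^\top$. The estimator (3) is unchanged when $\widehat U$ is multiplied on the right by an orthogonal matrix. By Lemma S7, we may therefore assume $\|\widehat U-U\|=O_P(d\delta)$.

On symmetric matrices with the Frobenius norm, define $\mathcal LB=J\,\mathrm{diag}(UBU^\top)\in\mathbb R^d$. Define $\widehat{\mathcal L}$ in the same way from $\widehat U$.

We first bound the smallest singular value of $\mathcal L$. We have $UBU^\top=AB'A^\top$ for a symmetric $B'$ with $\|B'\|_F\asymp\|B\|_F/(d\gamma)$. Also

$$a_x^\top B'a_x=v_x^\top B'v_x+O(s^4\|B'\|_F),\qquad s^4=o(\gamma).$$

Condition (5) thus gives $|\mathcal LB|\gtrsim\|B\|_F/\sqrt d$. Since $\|\widehat{\mathcal L}-\mathcal L\|=O_P(d\delta)$, the map $\widehat{\mathcal L}$ obeys the same bound with probability tending to one. By (S5), $\|\widehat{\mathcal L}^+-\mathcal L^+\|=O_P(d^2\delta)$.

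The matrix $G^*$ has the form $\widehat UM^*\widehat U^\top$. By linearity of least squares,

$$G^\sharp-G^*=\widehat U\big(\widehat{\mathcal L}^+\xi\big)\widehat U^\top,\qquad\xi=J\big(2d\hat\pi-\mathrm{diag}\,G^*\big).$$

By Lemma S1 and (S6),

$$\xi=2dJ(\hat\pi-\pi)-2J\,\mathrm{diag}(\Pi^\perp E^\circ W)+\xi',\qquad\max_x|\xi'_x|=O_P(p^2/\sqrt N). \tag{S7}$$

Let $k\perp\mathbf 1$ be deterministic. One patient's contribution to $d\,k^\top\hat\pi$ is a weighted average of the variables $d\,k_{w_t}$, with weights $O(1/T)$. Under $Q$, these variables are independent and centered, with variance $d|k|^2$. Since $\mathbb E\hat\pi=\pi$, Lemma S2(i) gives

$$\mathbb E\big(d\,k^\top(\hat\pi-\pi)\big)^2\lesssim d|k|^2/N. \tag{S8}$$

Summing (S8) over an orthonormal basis of $\mathbf 1^\perp$ and using (S7), we obtain $|\xi|=O_P(d^2/\sqrt N)$. Hence $\|G^\sharp-G^*\|=O_P(d^{5/2}/\sqrt N)$, so Lemma S8 applies.

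It remains to bound one entry. Replacing $\widehat U$ and $\widehat{\mathcal L}$ by $U$ and $\mathcal L$ changes $G^\sharp_{ww'}-G^*_{ww'}$ by

$$O_P(d^2\delta\,|\xi|)=O_P(d^4\delta/\sqrt N)=o_P(N^{-1/2}).$$

What remains is $u_w^\top(\mathcal L^+\xi)u_{w'}=k^\top\xi$, for a deterministic $k\perp\mathbf 1$ with $|k|\lesssim\sqrt d\,|u_w||u_{w'}|\lesssim p/\sqrt d$. We bound the three terms of (S7) in turn.

- The first contributes $O_P(p/\sqrt N)$ by (S8).
- The second contributes $-2\langle\Pi^\perp\mathrm{diag}(k)W^\top,E^\circ\rangle$. The deterministic matrix here has Frobenius norm $\lesssim|k|\sqrt{p/d}$. By Lemma S6(ii), this term is $O_P(p^{3/2}/\sqrt N)$.
- The third contributes $O_P(p^3/\sqrt N)$, since $k$ has $\ell_1$ norm $\lesssim p$.

Therefore $G^\sharp_{ww'}-G^*_{ww'}=O_P(p^3/\sqrt N)=o_P(\sigma_{ww'})$. Lemmas S7 and S8 complete the proof. ∎
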